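# On the rigidity of the Bernstein-von Mises phenomenon in the Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Leahu's formulation, the Bernstein-von Mises (BvM) statement asks only that the Bayesian and frequentist laws of the estimation error merge in total variation. It does not name a limit. We determine all the ways in which this can happen in the Gaussian white noise model, for arbitrary priors on $\ell^2$ and arbitrary estimators. Asymptotically, the estimator must be a shifted orthogonal projection, and the posterior must be the Gaussian law on a coset of a fine closed subgroup of its range. No independence, smoothness, moment or dimension condition is imposed. For the posterior mean, the subgroup is a linear space. If the prior does not change with the sample size, the only possibility is the classical parametric theorem on a fixed finite-dimensional affine space.

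**AMS subject classifications:** Primary 62G20, 62F15; secondary 62E10, 60B11.

**Keywords and phrases:** Nonparametric Bernstein-von Mises Theorem, converse theorem, discrete Gaussian measure.

**Contents:** Introduction. Notations and conventions. 1. Preliminary results on Gaussian measures. 2. The Gaussian white noise model. 3. The BvM statement for a fixed prior. 4. Appendix. 5. Proofs of the results.

## Introduction

The parametric BvM Theorem makes two assertions. The first is that the Bayesian and the frequentist agree. If $\vartheta$ is distributed according to the prior, $T$ is an efficient estimator and $\Delta:=T(X)-\vartheta$, then

$$\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|\theta)\|\xrightarrow{\ \mathbb P_\theta\ }0 \tag{1}$$

in total variation. The second is that both laws approach a particular Gaussian law. The first assertion is what turns credible sets into confidence regions, and it is normally deduced from the second.

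Consider the white noise model

$$X=\theta+\sigma_n\varepsilon,\qquad \theta\in\ell^2, \tag{2}$$

where $\varepsilon$ has independent standard Gaussian coordinates. After the negative results of Cox [9] and Freedman [13], Leahu [17] took (1) alone, with the posterior mean as estimator, as the definition of the BvM phenomenon. For the priors $\bigotimes_k\mathcal N(0;\tau_k^2)$, he proved that (1) holds exactly when $(1/\tau_k^2)$ and $(\theta_k/\tau_k^2)$ are square summable. No such prior lives on $\ell^2$. His Lemma 2 also shows that, for these priors, the two rescaled laws can merge only by both approaching white noise.

This last fact comes from a computation with two laws that are Gaussian from the outset. We ask whether it is an accident of conjugacy: **if the prior and the estimator are arbitrary, on which laws can the Bayesian and the frequentist agree?** Nothing in (1) mentions normality, linearity or a rate. A prior with dependent coordinates, paired with a nonlinear estimator, might conceivably produce agreement on a non-Gaussian law on $\ell^2$ and so escape the negative results.

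The closest work we know of does not decide this. Johnstone [15] compares the two laws for Gaussian priors in growing dimension. Ghosal [14] and Bontemps [5] give sufficient conditions for total variation normality under sieve priors. Castillo and Nickl [7, 8] and Ray [20] treat wide classes of infinite-dimensional priors, with weak convergence in spaces larger than $\ell^2$. In these papers either the prior or the proposed limit is Gaussian. The characterizations of Lindley [18] and Ferguson [10] concern exact identities in one dimension. The scalar stability results of Barnes and Dytso [2] assume that the Bayes estimator is nearly linear, which here has to be proved.

We reach three conclusions.

- For arbitrary sequences of priors and estimators, (1) forces the estimator to be a shifted orthogonal projection, up to an error $o_P(\sigma_n)$ in the full $\ell^2$-norm. The common law is a Gaussian law on a closed subgroup, possibly a lattice. These conditions are necessary and sufficient (Theorem 1).
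- With the posterior mean as estimator, lattices cannot occur. Agreement then implies the usual Gaussian limit, whatever the prior and the dimension (Corollary 1).
- For a fixed prior on $\ell^2$ and $\sigma_n^2=1/n$, some estimator satisfies (1) if and only if the posterior obeys the parametric BvM Theorem on a fixed finite-dimensional affine space through $\theta$ (Theorem 2).

Section 1 recalls the standard facts we use. Section 2 states the classification and the four lemmas leading to it, and Section 3 treats fixed priors. Two technical lemmas are stated in Section 4. All proofs are in Section 5.

## Notations and conventions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$ or $\mathbb R^N$, $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm, and $P_E$ for the orthogonal projection onto $E$. The standard Gaussian measure on $\mathbb R^N$ or $\mathbb R^\infty$ is $\gamma$, and $\Phi$ is the standard normal distribution function. For $h\in\ell^2$, the series $\langle x,h\rangle=\sum x_kh_k$ converges $\gamma$-a.s. This defines $P_Ex$ when $\dim E<\infty$.

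For probability measures, $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$, and $\mu_n\simeq\nu_n$ means $\|\mu_n-\nu_n\|\to0$. For random vectors, $o_P(1)$ refers to the norm. All objects, **including dimensions**, may depend on $n$. We usually omit the index, and assertions are understood for large $n$.

A *grid* is a closed additive subgroup $\Gamma\subset\ell^2$ whose span $E$ is finite-dimensional. It is the orthogonal sum of a linear space and a lattice, either of which may be trivial. Its *mesh* is

$$\varrho(\Gamma):=\sup_{x\in E}\operatorname{dist}(x,\Gamma).$$

Let $\mathcal C$ be the Voronoi cell of the lattice part, within the span of that lattice. It is symmetric and lies in the ball of radius $\varrho(\Gamma)$. Every $x\in E$ can be written as $[x]+c$ with $[x]\in\Gamma$ and $c\in\mathcal C$, uniquely for almost every $x$.

For $m\in E$, we denote by $\mathcal N_\Gamma(m;\sigma^2)$ the probability measure on $\Gamma$ whose Haar density is proportional to $\exp(-|t-m|^2/2\sigma^2)$. If $\Gamma=E$, this is $\mathcal N(m;\sigma^2P_E)$.

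## 1. Preliminary results on Gaussian measures

The following facts hold uniformly in the dimension. See [4] for background.

**Isoperimetric Theorem** [6]: For Borel $G\subset\mathbb R^N$ and $t\ge0$,

$$\gamma\{x:\operatorname{dist}(x,G)\le t\}\ge\Phi(\Phi^{-1}(\gamma(G))+t).$$

We use three immediate consequences.

- (I1) The distance between two sets of measure at least $\eta>0$ is bounded in terms of $\eta$.
- (I2) If $\operatorname{dist}(G_n,G_n')\ge r>0$ and $\gamma(G_n\cup G_n')\to1$, then $\min\{\gamma(G_n),\gamma(G_n')\}\to0$.
- (I3) If $\gamma(G)\ge1/2$, then $\int\operatorname{dist}(x,G)^2\,\gamma(dx)\le1$.

**Mehler's Formula:** Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $rI$. If $f,g\in L^2(\gamma)$ have Hermite components $f_k,g_k$ of degree $k$, then

$$\mathbb E\langle f(\xi),g(\xi')\rangle=\sum_{k\ge0}r^k\langle f_k,g_k\rangle_{L^2(\gamma)}.$$

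**Gaussian comparisons:**

- (G1) $\|\mathcal N(h;I)-\gamma\|\le|h|/2$. In particular, if $\gamma(G)>3/4$ and $|h|\le1$, there is an $x$ with $x,x+h\in G$.
- (G2) If the spectra of $\Sigma,\Sigma'$ lie in $[1/3,3]$, then $\|\mathcal N(m;\Sigma)-\mathcal N(m';\Sigma')\|\le K(|m-m'|+\|\Sigma-\Sigma'\|_{HS})$, with $K$ absolute.
- (G3) For $\xi\sim\gamma$, we have $M_n\xi=o_P(1)$ if and only if $\|M_n\|_{HS}\to0$.

The first two follow from Pinsker's inequality. For the third, note that $\mathbb Ee^{-|M\xi|^2/2}\le(1+\|M\|_{HS}^2)^{-1/2}$.

We also need one fact about general measures.

**Differentiation Theorem** [19, Chapter 2]: Let $\alpha,\beta$ be finite Borel measures on $\mathbb R^N$, and let $B_\eta(v)$ be the closed ball of radius $\eta$ about $v$. For $\beta$-almost every $v$, the ratio $\alpha(B_\eta(v))/\beta(B_\eta(v))$ converges as $\eta\downarrow0$ to the density $d\alpha/d\beta$ of the absolutely continuous part of $\alpha$.

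## 2. The Gaussian white noise model

Consider (2). A prior is any Borel probability measure $\pi$ on $\ell^2$, and an estimator is any Borel map $T:\mathbb R^\infty\to\ell^2$. The posterior is given by Bayes' formula and is almost surely equivalent to $\pi$. Put

$$\mathcal D(\pi,T,\theta,\sigma):=\mathbb E_\theta\big\|\mathfrak L(T(X)-\vartheta\,|X)-\mathfrak L(T(X)-\theta\,|\theta)\big\|.$$

**Definition.** The *BvM statement* holds for a sequence $(\pi_n,T_n,\theta_n,\sigma_n)$ if $\mathcal D(\pi_n,T_n,\theta_n,\sigma_n)\to0$.

This is (1). It says that the credibility and the coverage of the sets $T(X)-B$ agree asymptotically, uniformly over Borel sets $B$.

**Theorem 1.** *The BvM statement holds if and only if there are vectors $b_n\in\ell^2$ and grids $\Gamma_n$, with spans $E_n$ and $\varrho(\Gamma_n)=o(\sigma_n)$, such that, with $W_n:=P_{E_n}(X-\theta_n)$,*

(i) $\mathbb E_{\theta_n}\|\mathfrak L(\vartheta-\theta_n|X)-\mathcal N_{\Gamma_n}(W_n;\sigma_n^2)\|\to0$;

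(ii) $\mathfrak L(T_n(X)-\theta_n-b_n|\theta_n)\simeq\mathcal N_{\Gamma_n}(0;\sigma_n^2)$;

(iii) $|T_n(X)-\theta_n-b_n-W_n|=o_P(\sigma_n)$.

*Moreover, some sequence of estimators satisfies the BvM statement if and only if (i) holds for such grids.*

Condition (i) says that the posterior merges with the posterior of the flat prior on $\theta_n+\Gamma_n$. The vectors $b_n$ cannot be avoided, because adding a constant to $T$ leaves $\mathcal D$ unchanged.

### 2.1. From agreement to linearity

By translating and rescaling, we may assume $\theta_n=0$ and $\sigma_n=1$. Let $X,Y\sim\gamma$ be independent, let $\pi_x$ be the posterior given $x$, and set

$$\mu:=\mathfrak L(T(Y)),\qquad V:=T(X)-T(Y),\qquad\kappa:=\mathfrak L(V),\qquad\mathsf Q_x:=\mathfrak L(T(x)-T(Y)).$$

Define the joint laws

$$\mathsf B(dx,dv):=\gamma(dx)\pi_x(dv),\qquad\mathsf Q(dx,dv):=\gamma(dx)\mathsf Q_x(dv).$$

Then $\mathsf Q=\mathfrak L(X,V)$ and $\mathcal D=\|\mathsf B-\mathsf Q\|$. The conditional laws of $\mathsf B$ form an exponential family, while $\mathsf Q$ is also the law of $(Y,-V)$. Combining these two properties eliminates the prior.

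**Lemma 1.** *In the model on $\mathbb R^N$, $N=N_n$, suppose that $\mathsf B\simeq\mathsf Q$. Then there are measurable functions $H$ such that*

$$R(X,Y):=\langle Y,T(X)\rangle-\langle X,T(Y)\rangle+H(X)-H(Y)=o_P(1). \tag{3}$$

**Lemma 2.** *If (3) holds, then $T(X)=AX+b+o_P(1)$ for some symmetric matrices $A$ and vectors $b$. If $T$ takes values in a subspace $F$, then $b$ and the range of $A$ can be taken in $F$.*

The next two lemmas concern the full model on $\ell^2$.

**Lemma 3.** *If $\mathsf B\simeq\mathsf Q$, there are finite-rank orthogonal projections $P$ and vectors $b$ such that*

$$T(X)=PX+b+o_P(1),\qquad\mathsf Q(dx,dv)\simeq\kappa(dv)\,\mathcal N(Pv/2;I-P/2)(dx). \tag{4}$$

Closeness in norm says little about total variation, so (4) does not yet identify $\mu$. For that we study the translations that move $\mu$ only slightly. Put $\omega(h):=\|\mathfrak L(T(Y)+h)-\mu\|$.

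**Lemma 4.** *If (4) holds, then $P$ and $b$ can be chosen so that $P$ projects onto the span of a grid $\Gamma$ satisfying*

$$\varrho(\Gamma)\to0,\qquad\mathbb P\{T(X)-b\in\Gamma\}\to1,\qquad\sup_{h\in\Gamma,\ |h|\le1/4}\big(\omega(h)-|h|/2\big)\to0.$$

### 2.2. The BvM statement for the posterior mean

Whenever we use the posterior mean, we assume that it exists in $\ell^2$ almost surely.

**Corollary 1.** *Suppose that the BvM statement holds with the posterior mean as estimator. Then, for large $n$, the closed affine hull of the support of $\pi_n$ is a finite-dimensional space $\theta_n+E_n$, and (i)–(iii) hold with $\Gamma_n=E_n$ and $b_n=0$. In particular, both laws of $\Delta$ merge with $\mathcal N(0;\sigma_n^2P_{E_n})$.*

Since the sequences above are arbitrary, there is also a non-asymptotic consequence.

**Corollary 2.** *There is an absolute constant $c_0>0$ such that $\mathcal D(\pi,T,\theta,\sigma)\ge c_0$ for every $\theta\in\ell^2$ and $\sigma>0$, in each of the following cases:*

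(a) *$\pi$ charges no finite-dimensional affine space, and $T$ is any estimator;*

(b) *$\pi$ is not carried by a finite-dimensional affine space, and $T$ is the posterior mean.*

### 2.3. Conclusions and remarks

Every sequence of grids with mesh $o(\sigma_n)$ occurs in Theorem 1. Indeed, (i) holds for normalized Haar measure on the part of $\theta_n+\Gamma_n$ inside a sufficiently large ball. For example, one may take $\Gamma_n=\eta_n\mathbb Z^{k_n}$ with any $k_n\ge1$ and $\eta_n\sqrt{k_n}=o(\sigma_n)$. The Bayesian and the frequentist then agree on a discrete law, whose distance from every Gaussian measure tends to one.

Several tools in the proofs have well-known precedents. The first step of Lemma 1 is a quantitative form of the monotonicity argument for uniqueness in Schrödinger's system. Lemma 2 uses self-correction, due to Blum, Luby and Rubinfeld [3] (see [11] for Gaussian space), and the Hermite analysis of linearity tests, as in [16]. The idea that almost-periods form a subgroup, used in Lemma 4, goes back at least to Fournier [12]. The last step of Theorem 1 is a stable special case of the Kac-Bernstein characterization.

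## 3. The BvM statement for a fixed prior

Now let $\pi$ and $\theta$ be fixed, with $\sigma_n^2=1/n$. Theorem 1 leaves open the possibility that a single prior, such as a hierarchical one, imitates finer grids of larger dimension as $n$ increases. This cannot happen.

**Theorem 2.** *For any prior $\pi$ on $\ell^2$ and any $\theta\in\ell^2$, the following are equivalent.*

(a) *The BvM statement holds for some sequence of estimators.*

(b) *There is a finite-dimensional subspace $E$, not depending on $n$, such that*

$$\mathbb E_\theta\big\|\mathfrak L_n(\vartheta-\theta|X)-\mathcal N\big(P_E(X-\theta);P_E/n\big)\big\|\to0.$$

*In that case, every sequence of estimators in (a) satisfies (ii) and (iii) with $\Gamma_n=E$.*

**Corollary 3.** *If (a) holds for $\pi$-almost every $\theta$, then $\pi$ is carried by countably many finite-dimensional affine spaces.*

### 3.1. Conclusions and remarks

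The failure of (1) found in [13, 17] cannot be repaired by any other fixed prior on $\ell^2$, or by any other centering, unless the posterior becomes parametric. The dependence of the prior on $n$ in sieve results such as [5] is therefore essential.

These results concern total variation. They do not rule out weak BvM theorems or good coverage of particular credible sets. Priors not carried by $\ell^2$ are covered only through their finite-dimensional truncations, and we do not give a numerical value for $c_0$.

## 4. Appendix

**Lemma 5.** *Let $\alpha_n$ and $\beta_n=e^{s_n-c_n}\alpha_n$ be probability measures, where the $s_n$ are real functions and the $c_n$ are constants. Suppose that the laws of $s_n$ under $\alpha_n$ and $\beta_n$ converge weakly to $\mathcal N(0;\tau^2)$ and $\mathcal N(m;\tau^2)$, with $\tau\ge0$. Then*

$$m=\tau^2,\qquad c_n\to\tau^2/2,\qquad\lim\|\alpha_n-\beta_n\|\le\tau/2.$$

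When the relevant means and variances are merely bounded, we apply this lemma along subsequences.

**Lemma 6.** *Let $\Gamma$ be a grid with span $E$ and mesh $\varrho$. Let $m,m'\in E$, and let $\xi$ be standard Gaussian on $E$.*

(a) *We have $\|\mathcal N_\Gamma(m;1)-\mathfrak L([m+\xi])\|\le\varrho^2$. Hence*

$$\|\mathcal N_\Gamma(m;1)-\mathcal N_\Gamma(m';1)\|\le|m-m'|/2+2\varrho^2.$$

(b) *If $\varrho\le1/10$ and $\mathcal N_\Gamma(m;1)$ gives mass greater than $3/4$ to a coset of a closed subgroup $\Gamma'\subset\ell^2$, then $\Gamma\subset\Gamma'$.*

## 5. Proofs of the results

**Proof of Lemma 1.** Put $\nu(dv):=e^{-|v|^2/2}\pi(dv)$ and $\Lambda(x):=\log\int e^{\langle x,v\rangle}\nu(dv)$, so that

$$\pi_x(dv)=e^{\langle x,v\rangle-\Lambda(x)}\nu(dv). \tag{5}$$

*Step 1: the prior is nearly symmetric at $V$.* Let $\check\nu$ and $\check{\mathsf B}$ be the images of $\nu$ and $\mathsf B$ under a change of sign of all variables. Choose $q=d\nu/d(\nu+\check\nu)$ with $q(v)+q(-v)=1$, and define the odd functions

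$$\alpha(x):=\Lambda(x)-\Lambda(-x),\qquad\beta(v):=\log\frac{q(v)}{q(-v)}\in[-\infty,\infty].$$

The ratio of the densities of $\mathsf B$ and $\check{\mathsf B}$ is $e^{\beta(v)-\alpha(x)}$.

Let $\chi$ denote truncation to $[-1,1]$, and put $\psi(x,v):=\chi(\beta(v))-\chi(\alpha(x))$. Where it is nonzero, $\psi$ has the sign of $\beta-\alpha$, and $|\psi|\le|\beta-\alpha|$. Also $\int\psi\,d\mathsf Q=0$, because $X$ and $V$ each have a symmetric law. Therefore

$$\int|\psi|(1-e^{-|\psi|})\,d\mathsf B\le\int\psi\,d(\mathsf B-\check{\mathsf B})=2\int\psi\,d(\mathsf B-\mathsf Q)\to0.$$

Thus $\psi(X,V)=o_P(1)$, and likewise $\psi(Y,-V)=o_P(1)$. Adding gives $\chi(\alpha(X))+\chi(\alpha(Y))=o_P(1)$. The two summands are independent, centered and bounded, so each is $o_P(1)$. It follows that $\beta(V)=o_P(1)$.

*Step 2: exchanging $X$ and $Y$.* Set

$$f(y):=\log\mu(B_\eta(T(y))),\qquad g(v):=\log\nu(B_\eta(v)).$$

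Then $f$ is finite almost everywhere, and $\mathsf Q_X(B_\eta(V))=e^{f(Y)}$. Fix $n$ and let $\eta\downarrow0$. The Differentiation Theorem and the continuity of the density in (5) give

$$\langle X,V\rangle-\Lambda(X)+g(V)-f(Y)\longrightarrow\log\frac{d\pi_X}{d\mathsf Q_X}(V)\quad\text{a.s.}$$

The right side is $o_P(1)$ as $n\to\infty$, since $\mathsf B\simeq\mathsf Q$. Similarly, $g(v)-g(-v)\to\beta(v)$ for $\nu$-almost every $v$, and hence at $v=V$ with probability $1-o(1)$. For sufficiently small $\eta=\eta_n$ we therefore have

$$\langle X,V\rangle-\Lambda(X)+g(V)-f(Y)=o_P(1),\qquad g(V)-g(-V)=o_P(1).$$

Exchange $X$ and $Y$ in the first relation and subtract. The terms in $g$ cancel up to $o_P(1)$, leaving

$$\langle X+Y,T(X)-T(Y)\rangle-\Lambda(X)+\Lambda(Y)+f(X)-f(Y)=o_P(1).$$

This is (3) with $H(x):=\langle x,T(x)\rangle-\Lambda(x)+f(x)$. ∎

**Proof of Lemma 2.** By Markov's inequality and Lusin's theorem, there are numbers $\delta\to0$ and compact sets $G$, with $\gamma(G)\to1$, such that $T$ is continuous on $G$ and

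$$\mathbb P\{|R(x,Y)|>\delta\}\le1/24\qquad(x\in G).$$

Take $x_1,\dots,x_{12}\in G$ and real numbers $c_i$ with $\sum c_i=0$ and $\sum c_ix_i=0$. Then

$$\sum c_iR(x_i,Y)=\Big\langle Y,\sum c_iT(x_i)\Big\rangle+\sum c_iH(x_i).$$

This Gaussian variable has modulus at most $\delta\sum|c_i|$ with probability at least $1/2$. The bound on a Gaussian density gives

$$\Big|\sum c_iT(x_i)\Big|\le2\delta\sum|c_i|. \tag{6}$$

We next correct $T$ outside $G$. Let $t(x):=\operatorname{dist}(x,G)$. By (G1), every unit vector lies in $G-G$. Hence every $x$ has a representation

$$x=z_0+t(x)(z_1-z_2),\qquad z_0,z_1,z_2\in G.$$

Choose the lexicographically smallest such triple, which is a Borel function of $x$, and put

$$\tilde T(x):=T(z_0)+t(x)\big(T(z_1)-T(z_2)\big).$$

Then $\tilde T=T$ on $G$, and $\tilde T\in L^2(\gamma)$ by (I3).

Let $\xi_0,\xi_1,\xi_0',\xi_1'$ be independent standard Gaussian vectors, and put $X_{ij}:=(\xi_i+\xi_j')/\sqrt2$. Since $\sum(-1)^{i+j}X_{ij}=0$, we may apply (6) to the twelve points representing the $X_{ij}$:

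$$\Big|\sum(-1)^{i+j}\tilde T(X_{ij})\Big|\le2\delta\sum\big(1+2t(X_{ij})\big).$$

By (I3), the right side has $L^2$-norm at most $24\delta$. By Mehler's Formula, the second moment of the left side is

$$\sum_{k\ge2}(4-8\cdot2^{-k})\|\tilde T_k\|_{L^2(\gamma)}^2\ \ge\ 2\sum_{k\ge2}\|\tilde T_k\|_{L^2(\gamma)}^2.$$

Thus $T(X)=AX+b+o_P(1)$, where $Ax+b=\tilde T_0+\tilde T_1(x)$ takes values in $F$.

By independence, $\langle Y,T(X)-AX-b\rangle=o_P(1)$. So (3) becomes

$$\langle Y,(A-A^*)X\rangle+H_1(X)-H_1(Y)=o_P(1)$$

for a suitable $H_1$. Taking double differences with independent copies $X',Y'$ gives $\langle Y-Y',(A-A^*)(X-X')\rangle=o_P(1)$. Conditioning on $X-X'$ and using (G3), we obtain $\|A-A^*\|_{HS}\to0$. Since $A(I-P_F)=(A-A^*)(I-P_F)$, we may replace $A$ by $P_F(A+A^*)P_F/2$. ∎

**Proof of Lemma 3.** In Steps 1–3 we work in $\mathbb R^N$, with $T$ taking values in a subspace $F$. Take $A$ and $b$ from Lemmas 1 and 2. Subtract $b$ from $T$, which does not change $\mathsf Q$.

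*Step 1: $\Lambda$ is nearly quadratic.* Choose $\delta\to0$ such that

$$G:=\{x:\|\pi_x-\mathsf Q_x\|\le\delta,\ |T(x)-Ax|\le\delta\}$$

has measure at least $1-\delta$. Put $\lambda(x):=\Lambda(x)-\langle x,Ax\rangle/2$.

Consider any sequences $x,x+h\in G$ with $|h|$ and $|Ah|$ bounded, and let $s(v):=\langle h,v-Ax\rangle$. The laws of $s$ under $\pi_x$ and $\pi_{x+h}$ are weakly asymptotic to $\mathcal N(0;|Ah|^2)$ and $\mathcal N(\langle h,Ah\rangle;|Ah|^2)$, respectively. By (5), $\pi_{x+h}=e^{s-c}\pi_x$ with $c=\Lambda(x+h)-\Lambda(x)-\langle h,Ax\rangle$. Lemma 5 yields

$$\langle h,Ah\rangle-|Ah|^2\to0,\qquad\lambda(x+h)-\lambda(x)\to0. \tag{7}$$

Let $u$ be a unit eigenvector of $A$ with eigenvalue $a$. By (G1), we can use $h=u/\max(1,|a|)$ in (7). This gives $(a-a^2)/\max(1,a^2)\to0$, uniformly over the spectrum. All eigenvalues are therefore within $o(1)$ of $\{0,1\}$. Let $P$ be the spectral projection for those exceeding $1/2$. Its range lies in $F$.

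Since $A$ is now bounded, (7) holds for all pairs in $G$ at bounded distance. Fix $\eta\in(0,1/2)$. By (I1), the parts of $G$ on which $\lambda$ is at most its $\eta$-quantile and at least its $(1-\eta)$-quantile are at bounded distance. These two quantiles thus differ by $o(1)$. After shrinking $G$ and enlarging $\delta\to0$, we may assume that $|\lambda-\lambda_0|\le\delta$ on $G$, for a constant $\lambda_0$.

*Step 2: a kernel that nearly preserves $\mathsf B$.* Put $C:=(I+A)^{-1}$. Completing the square in (5) gives

$$\mathsf B=e^{\lambda_0-\lambda(x)}\,\mathsf M,\qquad\mathsf M(dx,dv)=\mathcal N(Cv;C)(dx)\,m(dv),$$

for a $\sigma$-finite measure $m$. For $r=r_n\in[0,1)$, let $\mathsf K_r$ be the Markov kernel that keeps $v$ and replaces $x$ by

$$rx+(1-r)Cv+\sqrt{1-r^2}\,C^{1/2}\xi,\qquad\xi\sim\gamma.$$

This kernel preserves $\mathsf M$. Writing $1_G$ for the indicator of $\{x\in G\}$, we get

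$$1_G\cdot\big((1_G\mathsf B)\mathsf K_r\big)\le e^\delta1_G\mathsf M\le e^{2\delta}\mathsf B.$$

The measure on the left is also dominated by $\mathsf B\mathsf K_r$, and its mass is at least $1-\delta-\mathsf B\mathsf K_r\{x\notin G\}$. Hence

$$\|\mathsf B\mathsf K_r-\mathsf B\|\le3\delta+\mathsf B\mathsf K_r\{x\notin G\}. \tag{8}$$

To find the first marginal of $\mathsf B\mathsf K_r$, replace $\mathsf B$ by $\mathsf Q$, and then replace $V$ by $A(X-Y)$. Each replacement costs $o(1)$ in total variation. For the second this follows from (G1), conditionally on $(X,Y)$, since $1-r\le\sqrt{1-r^2}$.

In an eigendirection of $A$, put $p:=a/(1+a)$. The resulting variance is

$$(r+(1-r)p)^2+(1-r)^2p^2+(1-r^2)(1-p)=1+(1-r)^2p(2p-1).$$

The first marginal of $\mathsf B\mathsf K_r$ therefore merges with

$$\gamma_r:=\mathcal N\big(0;I+(1-r)^2M\big),\qquad M:=(A^2-A)C^2.$$

*Step 3: $\|M\|_{HS}\to0$.* Otherwise $\|M\|_{HS}\ge c$ along a subsequence, for some $c\in(0,1/2]$. Choose $r$ so that the eigenvalues $m_i$ of $(1-r)^2M$ satisfy $\sum m_i^2=c^2$. Then

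$$\int(d\gamma_r/d\gamma)^2\,d\gamma=\prod(1-m_i^2)^{-1/2}\le2.$$

So $\gamma_r(G^c)\to0$, and (8) implies $\gamma_r\simeq\gamma$. But the Hellinger affinity of these two measures is

$$\prod\Big(1-\frac{m_i^2}{(2+m_i)^2}\Big)^{1/4}\le e^{-c^2/25},$$

a contradiction.

Consequently $\|A-P\|_{HS}\to0$, which gives the first part of (4). Also $\gamma_0\simeq\gamma$, so (8) gives

$$\mathsf Q\simeq\mathsf Q\mathsf K_0=\kappa(dv)\,\mathcal N(Cv;C)(dx).$$

Finally, $\|C-(I-P/2)\|_{HS}\to0$ and $(C-P/2)V=o_P(1)$. The second part of (4) follows from (G2).

*Step 4: passage to $\ell^2$.* Let $P_d$ project onto the first $d$ coordinates. Define $\mathsf B^d$ like $\mathsf B$, but with the likelihood $L(x,v):=e^{\langle x,v\rangle-|v|^2/2}$ replaced by $L(x,P_dv)$. For fixed $n$, these likelihoods converge to $L$ in $L^1(\gamma\otimes\pi)$, by Scheffé's lemma. Since $\int L(x,v)\pi(dv)>0$ almost surely, $\|\mathsf B^d-\mathsf B\|\to0$ as $d\to\infty$. Choose $d=d_n$ so large that $\mathsf B^d\simeq\mathsf B$ and $T(X)-P_dT(X)=o_P(1)$.

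Encode $(x_k)_{k>d}$ as one standard Gaussian coordinate, using an isomorphism of standard atomless probability spaces. We obtain a model on $\mathbb R^{d+1}$ with prior $\pi\circ P_d^{-1}$ and estimator $P_dT$, both in $F=\mathbb R^d$. Its two joint laws are the images of $\mathsf B^d$ and $\mathsf Q$, so they merge.

Steps 1–3 give (4) in this model, with the range of $P$ in $\mathbb R^d$. The first relation transfers to $T$ by the choice of $d$. Under $\mathsf B^d$, the law of $x$ given $v$ depends only on $P_dv$. So the second relation transfers to $\mathsf B^d$, and hence to $\mathsf Q$. ∎

**Proof of Lemma 4.** Assume $b=0$. Under the measure on the right of (4), the law of $v$ given $x$ is

$$\kappa_x(dv)\propto\exp\big(\langle Px,v\rangle-|Pv|^2/4\big)\,\kappa(dv),$$

and (4) implies $\mathbb E\|\mathsf Q_X-\kappa_X\|\to0$. Choose $\delta\to0$ and compact sets $G\subset\mathbb R^\infty$, with $\gamma(G)\ge1-\delta$, on which $T$ and $P$ are continuous and

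$$\|\mathsf Q_x-\kappa_x\|\le\delta,\qquad|T(x)-Px|\le\delta/2.$$

Put $S:=T(G)$.

*Step 1: differences of points of $S$.* After enlarging $\delta\to0$, the following hold.

- (A) If $h\in S-S$, then $|h-Ph|\le\delta$ and $\omega(h)\le|h|/2+\delta$.
- (B) If $\omega(h)\le3/4$, then $h\in S-S$.
- (C) Every $w\in\operatorname{ran}P$ with $|w|\le1$ is within $\delta$ of $S-S$.

For (A), write $h=T(x')-T(x)$ and $w=P(x'-x)$, so that $|h-w|\le\delta$. This gives the first inequality. For the second we may assume $|h|\le2$. We have $\omega(h)=\|\mathsf Q_{x'}-\mathsf Q_x\|$, and $\kappa_{x'}\propto e^s\kappa_x$ with $s(v)=\langle w,v-Px\rangle$. The two laws of $s$ are weakly asymptotic to $\mathcal N(0;|w|^2)$ and $\mathcal N(|w|^2;|w|^2)$, so Lemma 5 applies.

For (B), we have $\mu(S)\ge0.9$ and hence $\mu(S+h)\ge0.15$. Thus $S$ meets $S+h$. For (C), use (G1) to find $x,x+w\in G$.

*Step 2: the group.* Let $r:=1/4$ and $\mathcal S:=\{h\in S-S:|h|\le r\}$. This set is compact and symmetric, and $\omega\le1/4$ on it. Since $\omega$ is subadditive, (B) shows:

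$$\text{a sum of at most three elements of }\mathcal S\text{ lies in }\mathcal S\text{ if its norm is at most }r. \tag{9}$$

Let $\Gamma$ be the group generated by $\mathcal S$. Write $h\in\Gamma\setminus\{0\}$ as $h_1+\dots+h_m$ with $h_i\in\mathcal S$. Choose $m$ minimal and, subject to that, $\sum|h_i|^2$ minimal.

We claim that $|h_i-h_j|\le r/10$ for all $i,j$. Otherwise $w:=(h_i+h_j)/2$ satisfies

$$|w|^2\le\tfrac12(|h_i|^2+|h_j|^2)-r^2/400.$$

By (A) and (C), some $h'\in S-S$ is within $2\delta$ of $w$. Then so is $h'':=h_i+h_j-h'$. For large $n$, both have squared norm below $\frac12(|h_i|^2+|h_j|^2)\le r^2$. So $h'\in\mathcal S$, and $h''\in\mathcal S$ by (9). Replacing $h_i,h_j$ by $h',h''$ contradicts minimality.

If $m\ge2$, then (9) and the minimality of $m$ give

$$r<|h_1+h_2|\le2|h|/m+r/5.$$

Hence $m\le\max(1,10|h|)$ in all cases. For $|h|\le r$ this means $m\le2$, so $h\in\mathcal S$. Thus $\Gamma\cap\{|h|\le r\}=\mathcal S$. It follows that $\Gamma$ is closed, and (A) gives the required bound on $\omega$.

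We also obtain $|h-Ph|\le\delta\max(1,10|h|)$ on $\Gamma$. Applying this to multiples of $h$ gives $|h-Ph|\le10\delta|h|$. This inequality extends to rational combinations, and then to the closed span $E$ of $\Gamma$. Therefore $|Ph|\ge|h|/2$ on $E$, and $\dim E\le\operatorname{rank}P$.

By (C), each $w\in\operatorname{ran}P$ with $|w|\le r/2$ is within $\delta$ of $P\mathcal S$. A longer $w$ can be shortened by at least $r/2-\delta$ by subtracting an element of $P\mathcal S$. Iterating, we find that every point of $\operatorname{ran}P$ is within $\delta$ of $P\Gamma$. Hence $\dim E=\operatorname{rank}P$ and $\varrho(\Gamma)\le2\delta$.

*Step 3: one coset carries the mass.* Partition $G$ according to the coset of $\Gamma$ containing $T(x)$. If $x,x'\in G$ and $|P(x-x')|\le r/2$, then $T(x)-T(x')\in\mathcal S$. The images of the classes under $P$ are therefore $r/2$-separated. They are finite in number by compactness, and their union has Gaussian measure tending to one in $\operatorname{ran}P$.

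The largest of them must have measure tending to one. Otherwise, along a subsequence, they could be grouped into two sets with measures bounded away from zero, contrary to (I2). So one coset of $\Gamma$ has $\mu$-measure tending to one.

In particular, $V\in E$ with probability tending to one. Since $V=P(X-Y)+o_P(1)$, (G3) gives $\|(I-P_E)P\|_{HS}\to0$. The ranks are equal, so

$$\|P_E-P\|_{HS}^2=2\|(I-P_E)P\|_{HS}^2\to0.$$

By (G2) and (G3), (4) holds with $P_E$ in place of $P$. The coset then contains a point within $o(1)$ of $E$. Since the mesh tends to zero, it also contains a point of norm $o(1)$. Take this point as $b$. ∎

**Proof of Theorem 1.** Normalize as in Section 2.1.

Suppose first that (ii) and (iii) hold, and subtract $b$ from $T$. With probability tending to one, $T(X)\in\Gamma$. On that event, $\mathsf Q_X$ is within $o(1)$ of $\mathcal N_\Gamma(T(X);1)$. By Lemma 6(a), this is within $o_P(1)$ of $\mathcal N_\Gamma(P_EX;1)$. Thus, given (ii) and (iii), the BvM statement is equivalent to (i). This proves sufficiency. It also shows that (i) suffices for the existence of an estimator, since $T(X)=[P_EX]$ satisfies (ii) and (iii).

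Now suppose that the BvM statement holds. Lemmas 3 and 4 provide $\Gamma$ and (iii), so only (ii) remains to be proved. Subtract $b$, and redefine $T$ to be zero where $T\notin\Gamma$. This changes $\mu$, $\mathsf Q$ and $\omega$ by $o(1)$, uniformly. Let $U$ be uniform on $\mathcal C$ and independent of $(X,Y)$, and put

$$\xi:=P_EX,\qquad Z:=T(Y)+U.$$

For $h\in E$ we can write $U+h=U'+l$. Here $U'$ is uniform on $\mathcal C$, and $l\in\Gamma$ is a function of $U'$ with $|l|\le|h|+2\varrho(\Gamma)$. Conditioning on $U'$ and using Lemma 4, we get $\mathfrak L(Z+h)\simeq\mathfrak L(Z)$ whenever $h\to0$. Apply this conditionally on $X$, with $h=\xi-T(X)$:

$$\mathfrak L(\xi,V-U)\simeq\mathfrak L(\xi,\xi-Z).$$

Let $\gamma_E$ be the standard Gaussian law on $E$, and let $\xi'\sim\gamma_E$ be independent of everything else. By (4), (G1) and $|U|\le\varrho(\Gamma)$,

$$\mathfrak L(\xi,V-U)\simeq\mathfrak L\big((V-U)/2+\xi'/\sqrt2,\ V-U\big).$$

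Applying the map $(x,v)\mapsto(2x-v,v)/\sqrt2$ to both relations gives

$$\mathfrak L\Big(\frac{\xi+Z}{\sqrt2},\frac{\xi-Z}{\sqrt2}\Big)\simeq\gamma_E\otimes\mathfrak L\Big(\frac{\xi-Z}{\sqrt2}\Big). \tag{10}$$

Let $p$ be the $\gamma_E$-density of the absolutely continuous part of $\mathfrak L(Z)$, and let $p'$ be the $\gamma_E$-density of $(\xi-Z)/\sqrt2$. Put $a:=\int\sqrt p\,d\gamma_E$ and $a':=\int\sqrt{p'}\,d\gamma_E$. The Hellinger affinity of the two sides of (10) is

$$\mathbb E\sqrt{p(\xi')\,p'\big((\xi-\xi')/\sqrt2\big)}\ \le\ aa'+\sqrt{(1-a^2)(1-a'^2)/2}\ \le\ \sqrt{(1+a^2)/2},$$

by Mehler's Formula and Cauchy-Schwarz. The affinity tends to one, so $a\to1$. Thus $\mathfrak L(Z)\simeq\gamma_E$. Since $T(Y)=[Z]$ almost surely, Lemma 6(a) gives (ii). ∎

**Proof of Corollary 1.** Normalize as before. Let $F$ be the linear space parallel to the closed affine hull of the support of $\pi$. The posterior mean takes values in that hull, so (ii) and Lemma 6(b) give $E\subset F$.

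Let $F'$ be any finite-dimensional space with $E\subset F'\subset F$. Write $x=x'+x''$ with $x'=P_{F'}x$. For almost every $x''$, the function

$$x'\mapsto\log\int L(x'+x'',v)\,\pi(dv)$$

is finite almost everywhere on $F'$, hence everywhere by convexity. It is the log-Laplace transform of a measure on $F'$ that is not carried by a hyperplane. Its gradient $P_{F'}T$ is therefore smooth and injective, with nonsingular Jacobian. So $P_{F'}T(X)$ has a Lebesgue density on $F'$.

By (ii), this vector lies in a translate of $\Gamma$ with positive probability. This forces $\Gamma=F'$. As $F'$ was arbitrary, $\Gamma=E=F$. By (i) the prior charges $E$, so the affine hull is $E$ itself, and $b\in E$.

It remains to show that $b\to0$. On $E$ we have $T=\nabla\Lambda$, with $\Lambda$ as in (5). Put $h:=b/\max(1,|b|)$. By (i), (iii) and (G1), there are points $x\in E$ with

$$\pi_x\simeq\mathcal N(x;P_E),\qquad\pi_{x+h}\simeq\mathcal N(x+h;P_E),\qquad T(x)=x+b+o(1).$$

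Convexity of $\Lambda$ and Lemma 5 give

$$\langle h,T(x)\rangle\le\Lambda(x+h)-\Lambda(x)=\langle h,x\rangle+|h|^2/2+o(1).$$

So $|h|^2\le\langle h,b\rangle\le|h|^2/2+o(1)$, and $b\to0$. By (G1), we may take $b=0$. ∎

**Proof of Corollary 2.** Otherwise there is a sequence of examples of one of the two types with $\mathcal D\to0$. In case (a), this contradicts Theorem 1(i), since the posterior is equivalent to the prior. In case (b), it contradicts Corollary 1. ∎

**Proof of Theorem 2.** That (b) implies (a) is part of Theorem 1. Assume (a), take $\theta=0$, and let $\Gamma_n,E_n$ be as in Theorem 1. We show that $\Gamma_n$ is eventually a fixed linear space.

Realize $X$ as the mean of $n$ independent white noises $\varepsilon^{(1)},\dots,\varepsilon^{(n)}$. Write $\Pi_n$ for the posterior, $P:=P_{E_n}$, $k_n:=\dim E_n$, and

$$\mathcal Z_n:=\int e^{n\langle X,v\rangle-n|v|^2/2}\,\pi(dv).$$

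*Step 1: $k_n=O(n)$.* Jensen's inequality on a ball of positive prior mass gives $\mathcal Z_n\ge e^{-Kn}$ with probability tending to one, for some constant $K$. Suppose that $k_n/n\to\infty$ along a subsequence, and put

$$J_n:=\{v:\ n|PX|^2/2-n|Pv|^2/4\le k_n/4\}.$$

We have $n|PX|^2/k_n\to1$ in probability. By (i) and Lemma 6(a), a posterior draw $\vartheta$ satisfies $n|P\vartheta|^2/k_n\to2$ in probability. Hence $\Pi_n(J_n)\to1$ in probability.

On the other hand, $\mathbb E_ve^{-n|PX|^2/2}=2^{-k_n/2}e^{-n|Pv|^2/4}$. Fubini's theorem and Markov's inequality give

$$\mathbb E_0[\mathcal Z_n\Pi_n(J_n)]=\int\mathbb P_v\{v\in J_n\}\,\pi(dv)\le e^{k_n/4}2^{-k_n/2}\le e^{-k_n/11}.$$

This contradicts the lower bound on $\mathcal Z_n$.

*Step 2: the grids decrease.* By Step 1, (i) and Lemma 6(a), there is a constant $R$ such that $A_n:=\Gamma_n\cap\{|v|\le R\}$ satisfies $\Pi_n(A_n)\to1$ in probability. Bayes' formula gives

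$$\Pi_{n+1}(A_n^c)=\frac{\int_{A_n^c}L(\varepsilon^{(n+1)},v)\,\Pi_n(dv)}{\int L(\varepsilon^{(n+1)},v)\,\Pi_n(dv)}.$$

Given the first $n$ observations, the numerator has mean $\Pi_n(A_n^c)$, so it is $o_P(1)$. By Jensen's inequality, the denominator is at least

$$\Pi_n(A_n)\exp\big(\langle\varepsilon^{(n+1)},\bar v\rangle-R^2/2\big),$$

where $\bar v$ is the mean of $\Pi_n(\cdot|A_n)$. Since $|\bar v|\le R$, this is bounded away from zero in probability.

Therefore $\Pi_{n+1}(\Gamma_n)\to1$ in probability. By (i) at index $n+1$ and Lemma 6(b), after rescaling, $\Gamma_{n+1}\subset\Gamma_n$ for all large $n$. The finite-dimensional spans $E_n$ then decrease, so they eventually equal a fixed $E$. From that point on, the meshes are nondecreasing and tend to zero. They must vanish, so $\Gamma_n=E$. ∎

**Proof of Corollary 3.** Among countable unions of finite-dimensional affine spaces, choose one, $\mathcal U$, of maximal prior mass. Then $\pi((\theta+E)\setminus\mathcal U)=0$ for every $\theta$ and every finite-dimensional $E$. Whenever (a) holds, Theorem 2 therefore gives $\Pi_n(\mathcal U)\to1$ in $\mathbb P_\theta$-probability.

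The infinite sequence of observations determines the parameter. Martingale convergence thus gives $\Pi_n(\mathcal U)\to1_{\mathcal U}(\theta)$, $\mathbb P_\theta$-a.s., for $\pi$-almost every $\theta$. Hence $\pi(\mathcal U)=1$. ∎

**Proof of Lemma 5.** For continuous $f$ with compact support,

$$\int f(s_n)\,d\beta_n=e^{-c_n}\int f(s_n)e^{s_n}\,d\alpha_n.$$

Taking $f\ge0$ positive at $0$ and at $m$ shows that $c_n$ has a finite limit $c$. Then $\mathcal N(m;\tau^2)(ds)=e^{s-c}\mathcal N(0;\tau^2)(ds)$, which forces $c=\tau^2/2$ and $m=\tau^2$. Finally,

$$\|\alpha_n-\beta_n\|=\int(1-e^{s_n-c_n})_+\,d\alpha_n\to\|\mathcal N(0;1)-\mathcal N(\tau;1)\|\le\tau/2.\qquad∎$$

**Proof of Lemma 6.** (a) Let $\phi$ be the standard Gaussian density on $E$, and let $U$ be uniform on $\mathcal C$. Normalize Haar measure $dt$ on $\Gamma$ so that its convolution with $\mathfrak L(U)$ is Lebesgue measure. The Haar density of $[m+\xi]$ is

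$$\mathbb E\phi(t+U-m)\ge e^{-\varrho^2/2}\phi(t-m),$$

by the symmetry of $U$ and Jensen's inequality.

The normalizing constant $\Theta(m):=\int_\Gamma\phi(t-m)\,dt$ is $\Gamma$-periodic. We use two standard lattice estimates, as in [1]. Pairing $t$ with $-t$ gives $\Theta(c)\ge e^{-\varrho^2/2}\Theta(0)$ for $c\in\mathcal C$, and Poisson summation gives $\Theta(0)\ge1$. Thus $\mathfrak L([m+\xi])\ge e^{-\varrho^2}\mathcal N_\Gamma(m;1)$. This proves the first bound, and the second follows from (G1).

(b) Rounding points spaced at most $1/4$ apart along a segment shows that $\Gamma$ is generated by its elements $h$ with $|h|\le1/2$. By (a), translation by such an $h$ moves $\mathcal N_\Gamma(m;1)$ by less than $1/2$. The given coset therefore meets its translate by $h$, so $h\in\Gamma'$. ∎
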